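# RECURSIVE DENSITY ESTIMATION WITH A BOREL KERNEL IN A CONTINUOUS-TIME MARKOV PROCESS

Claude

*Autonomous unpublished manuscript*

We consider recursive estimates of the bounded density of a real stationary Markov process satisfying Rosenblatt's condition $G_2$. If the process is reversible and the bandwidth is $h(t)=(1+t)^{-a}$, $0<a<1$, the uniform deviation of the estimate from its mean is almost surely $O((\log t/th(t))^{1/2})$ for every bounded integrable Borel kernel. Discrete-time and nonrecursive estimates do not have this property. More general semigroups and bandwidths are treated, and examples show that conditions on both are needed.

*AMS subject classifications.* Primary 62G07; secondary 60J25, 60F15.

*Key words and phrases.* Recursive density estimation, reversible Markov process, uniform convergence, irregular kernel.

**1. Introduction.** Theorems on the uniform convergence of kernel density estimates normally require some regularity of the kernel. For independent observations, Bertrand-Retali (1978) and Devroye and Wagner (1980) obtained uniform consistency for Riemann integrable kernels with a decay condition. The rate $(\log n/nh)^{1/2}$ is known under entropy conditions of Vapnik–Chervonenkis type (Giné and Guillou (2002), Einmahl and Mason (2005)). Wu and Wu (2020) give kernel-dependent rates for Riemann integrable kernels and describe the obstacle to going further. In continuous time, uniform rates have been proved for Lipschitz kernels (Bosq (1998), Dexheimer, Strauch and Trottner (2020)). For scalar diffusions one can also use local time (van Zanten (2000)), but a general Markov process has none.

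Nguyen (1979), following Deheuvels (1974) and Banon (1978), studied under $G_2$ the estimates

$$f_t(x)=\frac1{g(t)}\int_0^tH(h(s))\,K\Big(\frac{X_s-x}{h(s)}\Big)ds,\qquad g(t)=\int_0^th(s)H(h(s))\,ds,\tag{1}$$

where $K$ is any bounded probability density. He proved almost sure convergence at each point, and stated as a corollary that the convergence is uniform. The reason given is that his variance bounds do not depend on $x$, but this does not control a supremum over $x$. For a sequence of observations the corresponding statement is false (Remark 1). However, (1) has a special feature. While the process rests at a point $y$, the argument $(y-x)/h(s)$ keeps moving, so that $K$ is integrated rather than evaluated. Can the motion of the bandwidth replace all regularity of the kernel? The difficulty is that the process also moves, and may cancel the motion of $h$.

We show that it can, provided the process satisfies a differentiability condition that holds for every reversible process, and $h$ decreases regularly and not too slowly. The bound familiar for smooth kernels then holds for every bounded integrable Borel kernel (Theorem 1). The supremum is over the whole line, with no condition on the tails of $K$ or of the density. Theorem 2 shows that our condition on the speed of $h$ cannot be relaxed by any factor tending to infinity. It also shows that a nonreversible process can cancel the motion of a piecewise exponential bandwidth. In particular, Nguyen's corollary, read as $\sup_x|f_t(x)-f(x)|\to0$ almost surely, is false in its stated generality.

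The smoothing effect is akin to velocity averaging (Golse, Lions, Perthame and Sentis (1988)) and to regularization by noise (Davie (2007), Catellier and Gubinelli (2016)), although here the transition operators need not smooth in space at all. We borrow two devices from the latter subject. One is the splitting of an integral into martingale differences and conditional means, as in Lê (2020). The other is the passage from continuous to Borel functions through semicontinuous ones, in the manner of Davie.

**2. Estimates with a Lipschitz kernel.** The standing assumptions are as follows.

(a) $\{X_t\}$, $t\ge0$, is a real, stationary, measurable Markov process with transition operators $P_r$ and marginal law $\pi(dy)=f(y)dy$, where $f$ is bounded. It satisfies $G_2$: for some $\Delta>0$ and $\alpha<1$, we have $\|P_\Delta\psi\|_\pi\le\alpha\|\psi\|_\pi$ whenever $\int\psi\,d\pi=0$. Here $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$, or the corresponding operator norm.

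(b) $h:[0,\infty)\to(0,\infty)$ is nonincreasing, and $w(s)=H(h(s))$ is positive, Borel and locally bounded.

(c) $K$ is a bounded integrable Borel function on $\mathbb R$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $\|\cdot\|_\infty$ is the supremum over all points. For a bounded Borel function $\varphi$ put

$$A_t\varphi(x)=\int_0^tw(s)\,\varphi\Big(\frac{X_s-x}{h(s)}\Big)ds,\qquad S_t\varphi=A_t\varphi-EA_t\varphi ,$$

so that $f_t-Ef_t=S_tK/g(t)$. Let

$$V(t)=\int_0^tw^2(s)h(s)\,ds,\qquad M(t)=\sup_{s\le t}w(s).$$

PROPOSITION 1. *Assume* (a) *and* (b). *Let $B\ge1$, $t>0$ and $Q\ge\max(3,t,1/h(t))$. Let $\varphi\in L^2(\mathbb R)$ satisfy $|\varphi|\le1$ and have Lipschitz constant at most $Q^B$. Then*

$$P\Big\{\|S_t\varphi\|_\infty>C\big[\|\varphi\|_2(\|f\|_\infty V(t)\log Q)^{1/2}+M(t)\log Q\big]\Big\}\le\frac1{\|f\|_\infty Q^{2}},$$

*where $C$ depends only on $B$, $\Delta$ and $\alpha$.*

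PROOF. We may assume $\varphi\neq0$. Write $S=S_t\varphi$, $M=M(t)$, and

$$v(x)=\int_0^tw^2(s)\,E\varphi^2\Big(\frac{X_s-x}{h(s)}\Big)ds,\qquad \bar v=\|\varphi\|_2^2\,\|f\|_\infty V(t).$$

Then $v(x)\le\bar v$ and $\int v(x)dx=\bar v/\|f\|_\infty$. With the constants $c_0,C_0$ of Lemma 1 of the appendix, let $\theta=\min\{c_0/(2M),(\log Q/\bar v)^{1/2}\}$. That lemma and convexity give

$$E\cosh\theta S(x)-1\le e^{C_0\theta^2v(x)}-1\le Q^{C_0}v(x)/\bar v .$$

Hence

$$E\int(\cosh\theta S(x)-1)\,dx\le Q^{C_0}/\|f\|_\infty.\tag{2}$$

Put $L=c_0+C_0+B+6$ and $z=L\theta^{-1}\log Q$, so that $z\ge2M$. The function $S$ has Lipschitz constant at most $2MQ^{B+2}$. If $\|S\|_\infty>2z$, then $|S|>z$ on an interval of length $Q^{-B-2}$, and the integral in (2) is at least $Q^{L-B-2}/4\ge Q^{C_0+2}$. Markov's inequality completes the proof. ∎

**3. Almost sure uniform convergence for Borel kernels.**

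*Additional hypotheses on the process and the bandwidth.*

(d) There are constants $D$ and $m\ge1$ such that

$$\|P_{r'}-P_r\|_\pi\le D\,(r'-r)\,r^{-m},\qquad 0<r<r'\le2 .$$

(e) $h(t)=h(0)\exp(-\int_0^tds/\tau(s))$ for a positive function $\tau$, and both $\tau$ and $w$ have bounded variation on bounded intervals.

Thus $\tau=h/|h'|$ is large where $h$ is flat. Write $[q]_t$ for the supremum of $|q|$ on $[0,t]$ plus its total variation there, and set

$$Q(t)=3+t+h(0)+1/h(t)+[w]_t+[\tau]_t .$$

EXAMPLES. (*Condition* d). The semigroup of a measurable stationary process is strongly continuous on $L^2(\pi)$. If the process is reversible, the spectral theorem gives

$$\|P_{r'}-P_r\|_\pi\le\sup_{z\ge0}(e^{-rz}-e^{-r'z})\le(r'-r)/r .$$

So every reversible process satisfies (d) with $D=m=1$. The condition also holds with $m=1$ whenever the semigroup is analytic on $L^2(\pi)$. This covers generators satisfying a sector condition, and jump processes with bounded jump rate.

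Fix a smooth probability density $\eta$ supported in $[0,1]$. For $0<\varepsilon\le1$ define the average over dilations

$$\varphi_\varepsilon(u)=\int\varphi(ue^{-\varepsilon v})\,\eta(v)\,dv .$$

The next proposition says that $A_t$ barely distinguishes $\varphi$ from $\varphi_\varepsilon$, however irregular $\varphi$ may be.

PROPOSITION 2. *Assume* (a), (b), (d) *and* (e), *and write $Q=Q(t)$. Let $\mathcal C$ be the class of Borel functions $\varphi$ that vanish on $[-1/Q,1/Q]$ and satisfy $|\varphi|\le1$ and $\|\varphi\|_1\le Q$. For $\varphi\in\mathcal C$, the function $A_t\varphi$ is almost surely continuous, and*

$$E\|A_t\varphi-A_t\varphi_\varepsilon\|_\infty\le CQ^B\varepsilon^{\delta},\qquad0<\varepsilon\le1 .\tag{3}$$

*Here $\delta=1/(24m+2)$, $B$ depends only on $m$, and $C$ depends only on $m$ and $D$.*

PROOF. The sign $\lesssim$ denotes inequality up to a factor $CQ^B$ of this kind. For a random function $Z$ put $N_p(Z)=(\int E|Z(x)|^pdx)^{1/p}$. Let

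$$\psi=\varphi_{\varepsilon/2}-\varphi_\varepsilon,\qquad p=12m,\qquad \ell=\varepsilon^{1/(4m)} .$$

By Lemma 2, $|\psi|\le2$, $\|\psi\|_1\lesssim1$ and $|\psi'|\lesssim1/\varepsilon$. Moreover $\psi(u)=u\Phi'(u)$, with $\|\Phi\|_2\lesssim\varepsilon$.

*Step 1: martingale differences.* Divide $[0,t)$ into the intervals $I_k=[k\ell,(k+1)\ell)\cap[0,t)$, whose number is $\lesssim1/\ell$. Let $Y_k(x)$ be the contribution of $I_k$ to $A_t\psi(x)$. On every path, $\|Y_k\|_\infty\lesssim\ell$ and $\|Y_k\|_1\lesssim\ell$. Thus $N_p(Y_k)\lesssim\ell$.

Let $\mathcal F_s$ be the completed natural filtration. Put $R_0=0$ and

$$R_k(x)=E[Y_k(x)\mid\mathcal F_{s_k}],\qquad s_k=(k-1)\ell,\quad k\ge1 .$$

The variables $Y_k(x)-R_k(x)$ with $k$ odd are martingale differences, and so are those with $k\geq 2$ even. Apply Burkholder's inequality for each $x$, integrate in $x$, and use Minkowski's inequality. This gives

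$$N_p\Big(\sum_k(Y_k-R_k)\Big)\lesssim\Big(\sum_kN_p(Y_k)^2\Big)^{1/2}\lesssim\ell^{1/2}.\tag{4}$$

*Step 2: conditional means.* Let $P_r$ act in the variable $y$ on $\mathcal H=L^2(dx\otimes\pi(dy))$. It is a contraction there, and (d) holds for the operator norm of $\mathcal H$. Put

$$\Phi_s(x,y)=\Phi\Big(\frac{y-x}{h(s)}\Big),\qquad\psi_s(x,y)=\psi\Big(\frac{y-x}{h(s)}\Big).$$

Then $\|\Phi_s\|_{\mathcal H}=h(s)^{1/2}\|\Phi\|_2\lesssim\varepsilon$. By (e) and the identity $\psi=u\Phi'$,

$$\Phi_{s'}-\Phi_s=\int_s^{s'}\psi_r\,\frac{dr}{\tau(r)},$$

pointwise and hence in $\mathcal H$. By the Markov property, for $k\ge1$ and almost every $x$ we have $R_k(x)=F_k(x,X_{s_k})$, where

$$F_k=\int_{I_k}w(s)P_{s-s_k}\psi_s\,ds=\int_{I_k}w(s)\tau(s)P_{s-s_k}\,d\Phi_s .$$

On $I_k$ we have $\ell\le s-s_k\le2\ell$. By (d), the supremum plus the total variation on $I_k$ of the operator function $w(s)\tau(s)P_{s-s_k}$ is therefore at most $[w]_t[\tau]_t(1+D\ell^{1-m})$. Integration by parts gives

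$$N_2(R_k)=\|F_k\|_{\mathcal H}\lesssim\varepsilon\ell^{1-m}.$$

Thus $N_2(\sum R_k)\lesssim\varepsilon\ell^{-m}$. Since also $|\sum R_k|\lesssim1$, we obtain

$$N_p\Big(\sum_kR_k\Big)^p\lesssim\varepsilon^2\ell^{-2m}.\tag{5}$$

*Step 3: the supremum.* By (4), (5) and the choice of $p$ and $\ell$, we have $N_p(A_t\psi)^p\lesssim\varepsilon^{3/2}$. A function $Z$ with Lipschitz constant $\Lambda$ satisfies

$$\|Z\|_\infty^{p+1}\le2^p\Lambda\int|Z|^p dx,$$

because $|Z|\ge|Z(x)|/2$ on an interval of length $|Z(x)|/\Lambda$ around any point $x$. For $Z=A_t\psi$ we may take a nonrandom $\Lambda\lesssim1/\varepsilon$. Hence $E\|A_t\psi\|_\infty^{p+1}\lesssim\varepsilon^{1/2}$, and

$$E\|A_t\varphi_{\varepsilon/2}-A_t\varphi_\varepsilon\|_\infty\lesssim\varepsilon^\delta .$$

If $\varphi$ is continuous, then $A_t\varphi_{\varepsilon/2^j}(x)\to A_t\varphi(x)$ for every $x$. Summing over $\varepsilon,\varepsilon/2,\dots$ proves (3) for continuous $\varphi\in\mathcal C$.

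*Step 4: Borel functions.* Let $0<\kappa\le1$, and let $\gamma\in\mathcal C$ be continuous with $\|\gamma\|_1\le\kappa$. By Lemma 2, $\|A_t\gamma_\varepsilon\|_\infty\lesssim\kappa/\varepsilon$. Using (3) for $\gamma$ with $\varepsilon=\kappa^{1/2}$, we find

$$E\|A_t\gamma\|_\infty\lesssim\kappa^{\delta/2}.\tag{6}$$

A nonnegative lower semicontinuous function is an increasing limit of nonnegative continuous functions, and increasing limits commute with the supremum over $x$. So (6) holds for every nonnegative lower semicontinuous $\gamma\in\mathcal C$ with $\|\gamma\|_1\le\kappa$.

Now let $\varphi\in\mathcal C$ and $\varepsilon$ be arbitrary. Choose a continuous $\varphi^*\in\mathcal C$ with $\|\varphi-\varphi^*\|_1<\kappa$. By the Vitali–Carathéodory theorem there is a lower semicontinuous $\gamma\ge|\varphi-\varphi^*|/2$ with $\|\gamma\|_1\le\kappa$. After taking its minimum with the indicator of $\{|u|>1/Q\}$, we have $\gamma\in\mathcal C$. Then

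$$\|A_t\varphi-A_t\varphi^*\|_\infty\le2\|A_t\gamma\|_\infty,\qquad\|A_t\varphi_\varepsilon-A_t\varphi^*_\varepsilon\|_\infty\lesssim\kappa/\varepsilon .$$

Let $\kappa=2^{-j}\to0$. By (6), $A_t\varphi$ is almost surely a uniform limit of continuous functions, and (3) passes to the limit. ∎

THEOREM 1. *Assume* (a)–(e). *Then almost surely, for all large $t$,*

$$\sup_{x\in\mathbb R}|f_t(x)-Ef_t(x)|\le\frac C{g(t)}\Big[\|K\|_2\big(\|f\|_\infty V(t)\log Q(t)\big)^{1/2}+\|K\|_\infty M(t)\log Q(t)\Big],$$

*where $C$ depends only on $\Delta$, $\alpha$ and $m$.*

PROOF. We may take $\|K\|_\infty=1$. Let $n$ be a large integer and write $Q,V,M$ for the values at $n$. Let $\varphi(u)=K(u)1_{\{|u|>1/Q\}}$, which belongs to $\mathcal C$. With $B$ and $\delta$ as in (3), put $\varepsilon=Q^{-(B+3)/\delta}$. We treat in turn the three terms of

$$K=(\varphi-\varphi_\varepsilon)+\varphi_\varepsilon+(K-\varphi).$$

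By Proposition 2, $E\|S_n(\varphi-\varphi_\varepsilon)\|_\infty=O(Q^{-3})$. So $\|S_n(\varphi-\varphi_\varepsilon)\|_\infty\le1/Q\le M$ outside an event of probability $O(Q^{-2})$.

By Lemma 2, $|\varphi_\varepsilon|\le1$, $\|\varphi_\varepsilon\|_2\le2\|K\|_2$ and $|\varphi_\varepsilon'|\le Q^2/\varepsilon$. Proposition 1 then bounds $\|S_n\varphi_\varepsilon\|_\infty$ as required, outside an event of probability $O(Q^{-2})$.

Finally $|K-\varphi|\le\chi$, where $\chi(u)=\min\{1,(2-Q|u|)_+\}$. Hence

$$|S_n(K-\varphi)|\le|S_n\chi|+2EA_n\chi .$$

Since $\|\chi\|_2^2\le\|\chi\|_1=3/Q\le3/n$, we have $\|EA_n\chi\|_\infty=O(M)$ and $\|\chi\|_2^2\|f\|_\infty V=O(M^2)$. For large $n$, Proposition 1 therefore gives $\|S_n(K-\varphi)\|_\infty\le CM\log Q$ outside an event of probability $O(Q^{-2})$.

As $Q(n)\ge n$, the Borel–Cantelli lemma proves the assertion along the integers. For $n\le t<n+1$ we have $|S_tK-S_nK|\le2M(t)$, and $Q$, $V$, $M$ are nondecreasing. ∎

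COROLLARY. *Assume* (a)–(e), *with $K$ a bounded Borel probability density.*

(i) *If $h(s)=(1+s)^{-a}$ and $H(u)=u^{-b}$, where $0<a<1$ and $0\le b\le1$, then almost surely*

$$\|f_t-Ef_t\|_\infty=O\Big(\Big(\frac{\log t}{t\,h(t)}\Big)^{1/2}\Big).$$

(ii) *Let $f$ be uniformly continuous and let $h(t)\to0$. Then $\|f_t-f\|_\infty\to0$ almost surely in each of the following cases:*

- *$H$ is bounded and $\log Q(t)=o(g(t))$;*
- *$H(u)\le d\,u^{-1/2}$, $g(t)\sim t^\beta$ with $\beta>1/2$, and $\log Q(t)=O(\log t)$.*

PROOF. In (i), $\tau(s)=(1+s)/a$ and $Q(t)=O(t)$. The quantities $g$, $V$ and $M$ have the orders $t^{1-a+ab}$, $t^{1-a+2ab}$ and $t^{ab}$.

In (ii), $g(t)\to\infty$, and $\|Ef_t-f\|_\infty\to0$ by Proposition 2 of Nguyen (1979). In the first case $M$ is bounded and $V\le Mg$. In the second, $V(t)\le d^2t$. Also $g(2t)-g(t)\le d\,t\,h(t)^{1/2}$, which gives $M(t)\le d\,h(t)^{-1/2}=O(t^{1-\beta})$. In both cases the bound of Theorem 1 tends to zero. ∎

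Part (ii) establishes Nguyen's corollary, for a wider range of $\beta$, when (d) and (e) hold and $Q$ grows polynomially.

Let $X^0$ denote the stationary process that draws a new value from $\pi$ at the times of a Poisson process of rate one, and is constant in between. It is reversible and satisfies $G_2$.

REMARK 1. Both continuous time and recursion are needed. Let $f$ be supported in $[0,1]$, and let $K=1_U/|U|$, where $U$ is a dense open subset of $(0,1)$ of small measure. Consider any estimate

$$\sum_iw_iK\big((y_i-x)/h_i\big)\Big/\sum_iw_ih_i$$

with finitely many terms, where $y_i\in[0,1]$, $w_i>0$ and $h_i\le1$. Outside a nowhere dense set of $x$, it equals $1/|U|$ times the estimate with kernel $1_{[0,1]}$. The latter is a step function and a probability density on $[-1,1]$. So the supremum of the estimate is always at least $1/(2|U|)$. This applies to discrete samples. It also applies to $X^0$ when one bandwidth is used for the whole record on $[0,t]$. By the corollary, the recursive estimate built from the same kernel and the same record is uniformly consistent, if $f$ is continuous and $h,H$ are as in (i).

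**4. Failure of uniform convergence.** In this section $H=1$. We write $h(t)\asymp t^{-a}$ when $t^ah(t)$ is bounded away from $0$ and $\infty$ for $t\ge1$.

THEOREM 2. *Let $f$ be a bounded continuous density and let $0<a<1$. In each of the following cases there is a kernel $K=1_J/|J|$, with $J\subset[0,3]$ a Borel set, such that*

$$\limsup_{t\to\infty}\ \sup_xf_t(x)\ge2\|f\|_\infty\qquad\text{almost surely.}\tag{7}$$

(i) *Given any function $\omega(t)\to\infty$,* (7) *holds for the process $X^0$ and some bandwidth $h(t)\asymp t^{-a}$ that satisfies* (e) *with $\log Q(t)\le\omega(t)g(t)$ for large $t$.*

(ii) *Given any nonincreasing $h(t)\asymp t^{-a}$ such that $\log h$ is affine on each interval $[k,k+1)$, $k=0,1,\dots$,* (7) *holds for some process that has density $f$ and satisfies* (a). *If $h$ is constant on each of these intervals, the process may be taken to be $X^0$.*

Part (i) should be compared with the sufficient condition $\log Q=o(g)$. In part (ii), take $2/3<\beta<1$, put $h(k)=\beta(k+1)^{\beta-1}$, and interpolate $\log h$ linearly. Then $h$ is continuous and strictly decreasing, $g(t)\sim t^\beta$, and $Q(t)=O(t)$. For uniformly continuous $f$, all the hypotheses of Nguyen's corollary hold. So do all those of Theorem 1 except (d).

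PROOF. *A common reduction.* Let $\varepsilon_n=2^{-n-n_0}$, with $n_0$ to be fixed. Take integers $t_n$ with $t_1$ large and $t_{n+1}>4t_n$, and put $h_n=h(2t_n)$. Choose disjoint intervals $W_n=[y_n,y_n+h_n)$ inside a fixed interval on which $f\ge c>0$.

In both cases $P_r$ will have norm $e^{-r}$ on centered functions. We shall construct Borel sets $W_n'\subset W_n$ and $J_n\subset[0,3]$ with $\pi(W_n')\ge\pi(W_n)/2$ and $0<|J_n|\le C\varepsilon_n$, where $C$ is absolute. They will have the following property: almost surely, for all large $n$, there is a point $x$ such that

$$(X_s-x)/h(s)\in J_n\quad\text{whenever } t_n\le s<2t_n\text{ and }X_s\in W_n'.\tag{8}$$

This suffices. Let $L_n$ be the time spent in $W_n'$ during $[t_n,2t_n)$. Then $EL_n\ge ct_nh_n/2$ and $\operatorname{Var}L_n\le2EL_n$. By Chebyshev's inequality and the Borel–Cantelli lemma, $L_n\ge ct_nh_n/4$ for large $n$. With $J=\bigcup J_n$ and $x$ as in (8),

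$$f_{2t_n}(x)\ge\frac{L_n}{|J|\,g(2t_n)}\ge\frac{c'}{|J|}.$$

Here $c'>0$ depends only on $c$, $a$ and the constants in $h(t)\asymp t^{-a}$. These will not depend on $n_0$, so a large $n_0$ gives (7).

*Proof of* (i). We use Theorem 1.3(a) of Alon, Bukh and Sudakov (2009): the group $\mathbb Z/N\mathbb Z$ has a subset of size at most $72N^{1-1/k}$ that contains a translate of every $k$-element set. Put

$$k_n=\lceil(2\|f\|_\infty+1)\,t_n^{1-a}\rceil,\qquad N_n=\lceil72/\varepsilon_n\rceil^{k_n}.$$

Let $U_n$ be such a subset for $k_n$ and $N_n$, regarded as a periodic set of integers. It has density at most $\varepsilon_n$. Let $W_n'=W_n$ and

$$J_n=\{u\in[0,2]:\operatorname{dist}(N_nu,U_n)\le1\},$$

so that $|J_n|\le4\varepsilon_n$.

Let $h(s)=(1+s)^{-a}$ outside the intervals $(t_n,4t_n)$. On $[t_n,2t_n)$ take $\tau=2N_nt_n$. On $[2t_n,4t_n)$ take for $\tau$ the constant that makes $h$ continuous at $4t_n$; it is positive and $O(t_n)$. Then $h(s)(1+s)^a$ lies between $1/4$ and $4$. For $t_n\le t<t_{n+1}$,

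$$\log Q(t)\le\log N_n+O(\log t)\le C'g(t)\log(72/\varepsilon_n),$$

where $C'$ depends only on $a$ and $f$. Choosing each $t_n$ large enough makes the right side at most $\omega(t)g(t)$.

The number of values in $W_n$ taken by $X^0$ during $[t_n,2t_n)$ is at most one plus a Poisson variable whose mean is at most $\|f\|_\infty t_n^{1-a}$. Almost surely this number is at most $k_n$ for large $n$. There is then an integer $i\in[0,N_n)$ such that

$$i+\lfloor N_n(y-y_n)/h_n\rfloor\in U_n$$

for each of these values $y$. Put $x=y_n-ih_n/N_n$. The number $u=(y-x)/h_n$ lies in $[0,2)$, and $\lfloor N_nu\rfloor\in U_n$. For $t_n\le s<2t_n$, the number $(y-x)/h(s)$ lies between $ue^{-1/(2N_n)}\ge u-1/N_n$ and $u$. It therefore belongs to $J_n$, which is (8).

*Proof of* (ii). Fix $n$, and write $t=t_n$, $\sigma=\varepsilon_n/t$ and $N=n\sigma^{-2t^2}$. For each integer $k\in[t,2t)$, write

$$\log h(s)=-c_k-b_ks,\qquad k\le s<k+1 .$$

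Choose distinct points $x_1,\dots,x_N$ in $[y_n-2h_n,\,y_n-h_n]$. Let $\mathbb T=(\mathbb R/\mathbb Z)^{Nt}$, with coordinates indexed by the pairs $(j,k)$. Lemma 3 provides numbers $\lambda_k\ge1$, a set $W_n'$ with $\pi(W_n')=\pi(W_n)/2$, and a Borel isomorphism $\Gamma:W_n'\to\mathbb T$. This map carries $\pi(\cdot\mid W_n')$ to Haar measure and satisfies

$$\operatorname{dist}\big(\Gamma_{jk}(y)-\lambda_k\log(y-x_j),\,\mathbb Z\big)\le\sigma,\qquad y\in W_n' .\tag{9}$$

Define a flow $T_r$ on $W_n'$ by

$$\Gamma_{jk}(T_ry)=\Gamma_{jk}(y)-\lambda_kb_kr\pmod1 .$$

Do this for every $n$, and let $T_r$ be the identity off $\bigcup W_n'$. The result is a jointly Borel flow on $\mathbb R$ that preserves $\pi$.

Let $X$ start from $\pi$, follow this flow, and be redrawn from $\pi$ at the times of an independent Poisson process of rate one. It is a stationary measurable Markov process with

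$$P_r\psi=e^{-r}\,\psi\circ T_r+(1-e^{-r})\int\psi\,d\pi .$$

So it satisfies (a). It is $X^0$ if all the $b_k$ vanish.

When $X_s\in W_n'$, put

$$Z_{jk}=\Gamma_{jk}(X_s)+\lambda_k(c_k+b_ks)\pmod 1 .$$

By the definition of the flow, the array $Z$ does not change between consecutive Poisson times. Almost surely, for large $n$, at most $2t$ of the intervals between Poisson times meet $[t,2t)$. Condition on the Poisson times, assuming this bound, and on which of these intervals are spent in $W_n'$. The arrays belonging to the intervals spent in $W_n'$ are then independent and Haar distributed.

Call $j$ good if $Z_{jk}\in[0,\sigma]$ for every $k$ and every such interval. These $N$ events are conditionally independent, and each has probability at least $\sigma^{2t^2}$. So no $j$ is good with probability at most $e^{-n}$. Almost surely a good $j$ exists for all large $n$.

Let $j$ be good, $k\le s<k+1$ and $X_s\in W_n'$. Then $u=(X_s-x_j)/h(s)$ lies in $(0,3]$. By (9), $\lambda_k\log u$ is within $\sigma$ of $Z_{jk}$ modulo one. Hence (8) holds with $x=x_j$ and

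$$J_n=\bigcup_{t\le k<2t}\{u\in(0,3]:\operatorname{dist}(\lambda_k\log u,\mathbb Z)\le2\sigma\}.$$

Since $\lambda_k\ge1$, summing a geometric series shows that each of these $t$ sets has measure at most $C\sigma$. Thus $|J_n|\le C\varepsilon_n$. ∎

REMARK 2. The paths in (ii) are measurable, as Nguyen's hypotheses require, but no further regularity is claimed for them. The construction uses the local affinity of $\log h$, and we do not know whether (d) can be omitted when $h$ is exactly $(1+s)^{-a}$. The borderline case in which $\log Q$ has the order of $g$ is also left open.

## APPENDIX

The first lemma is a continuous-time form of a Bernstein bound for Markov chains. A sharp version for chains is given by Jiang, Sun and Fan (2018).

LEMMA 1. *Under* (a) *there are $c_0,C_0>0$, depending only on $\Delta$ and $\alpha$, with the following property. If $u(s,y)$ is Borel, $|u|\le c_0$, and $\int u(s,y)\pi(dy)=0$ for all $s$, then*

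$$\log E\exp\int_0^tu(s,X_s)\,ds\le C_0\int_0^t\|u(s,\cdot)\|_\pi^2\,ds .$$

PROOF. Choose $b\in(0,1]$ with $\alpha'=\alpha e^b<1$. Let $v$ be centered, with $|v|\le b$ and $\|v\|_\pi=\sigma$. Write $\psi\in L^2(\pi)$ as $\psi=c+\psi_0$, with $c$ constant and $\psi_0$ centered.

The mean of $P_\Delta(e^v\psi)$ has modulus at most $(1+\sigma^2)|c|+2\sigma\|\psi_0\|_\pi$. Its centered part has norm at most

$$\alpha\|e^v\psi-c\|_\pi\le2\sigma|c|+\alpha'\|\psi_0\|_\pi .$$

So the norm of $\psi\mapsto P_\Delta(e^v\psi)$ is at most the largest eigenvalue of

$$\begin{pmatrix}1+\sigma^2&2\sigma\\2\sigma&\alpha'\end{pmatrix},$$

which is at most $1+C_1\sigma^2$, where $C_1=1+4/(1-\alpha')$. For finitely many such functions $v_k$, the Markov property gives

$$\log E\exp\sum_kv_k(X_{r+k\Delta})\le C_1\sum_k\|v_k\|_\pi^2 .$$

Take $c_0=b/\Delta$, and set $u=0$ for $s>t$. The integral in the lemma is the average over $r\in[0,\Delta]$ of

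$$Z_r=\sum_k\Delta\,u(r+k\Delta,X_{r+k\Delta}).$$

Jensen's inequality, applied to $Z_r-\log Ee^{Z_r}$, shows that the left side of the assertion is at most the average of $\log Ee^{Z_r}$. The assertion follows with $C_0=C_1\Delta$. ∎

LEMMA 2. *Let $\varphi$ be an integrable Borel function with $|\varphi|\le1$ that vanishes on $[-1/Q,1/Q]$. Let $0<\varepsilon\le1$. Then, with $C$ depending only on $\eta$:*

(i) $|\varphi_\varepsilon|\le1$, $\|\varphi_\varepsilon\|_1\le3\|\varphi\|_1$ *and* $\|\varphi_\varepsilon\|_2\le2\|\varphi\|_2$;

(ii) $|\varphi_\varepsilon|\le CQ\|\varphi\|_1/\varepsilon$ *and* $|\varphi_\varepsilon'|\le CQ/\varepsilon$;

(iii) $\varphi_{\varepsilon/2}(u)-\varphi_\varepsilon(u)=u\Phi'(u)$ *for a smooth function $\Phi$ with* $\|\Phi\|_2\le2\varepsilon\|\varphi\|_2$.

PROOF. Part (i) is Minkowski's inequality. On each half-line, in the variable $\log|u|$, the function $\varphi_\varepsilon$ is the convolution of $\varphi$ with $\varepsilon^{-1}\eta(\cdot/\varepsilon)$. Hence

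$$|\varphi_\varepsilon(u)|\le\frac{\|\eta\|_\infty}\varepsilon\int\frac{|\varphi(z)|}{|z|}dz,\qquad|u\varphi_\varepsilon'(u)|\le\frac{\|\eta'\|_1}\varepsilon .$$

Both $\varphi$ and $\varphi_\varepsilon$ vanish on $[-1/Q,1/Q]$, and (ii) follows.

For (iii), let $\Theta(v)=\int_v^{2v}\eta$. This function is supported in $[0,1]$ and takes values in $[0,1]$. Put $\Phi(u)=\int\varphi(ue^{-r})\Theta(r/\varepsilon)\,dr$. Differentiation in $\log|u|$ gives the identity, and Minkowski's inequality gives the bound. ∎

LEMMA 3. *Let $W$ be a bounded interval with $\pi(W)>0$, and let $x_1,\dots,x_N$ be distinct points below $\inf W$. Let $k$ range over a set of $t$ indices, and let $1/\sigma$ be a positive integer. Then there are numbers $\lambda_k\ge1$, a Borel set $W'\subset W$ with $\pi(W')=\pi(W)/2$, and a Borel isomorphism $\Gamma:W'\to\mathbb T=(\mathbb R/\mathbb Z)^{Nt}$ that carries $\pi(\cdot\mid W')$ to Haar measure and satisfies* (9) *on $W'$.*

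PROOF. Take rationally independent numbers $\mu_k\ge1$. For $\lambda\ge1$ define $\vartheta:W\to\mathbb T$ by

$$\vartheta_{jk}(y)=\lambda\mu_k\log(y-x_j)\pmod 1.$$

For a nonzero integer array $(n_{jk})$, the derivative of $F(y)=\sum n_{jk}\mu_k\log(y-x_j)$ is a nonzero rational function. So $F$ has an absolutely continuous law under $\pi(\cdot\mid W)$. By the Riemann–Lebesgue lemma, every nontrivial Fourier coefficient of the law of $\vartheta$ tends to zero as $\lambda\to\infty$. That law therefore converges weakly to Haar measure.

Partition $\mathbb T$ into cubes $R$ of side $\sigma$ and volume $|R|$. Fix $\lambda$ so large that $\pi(\vartheta^{-1}R)\ge\pi(W)|R|/2$ for every $R$. Choose Borel sets $W_R\subset\vartheta^{-1}R$ with $\pi(W_R)=\pi(W)|R|/2$.

Any two standard Borel spaces with nonatomic probability measures are related by a measure-preserving Borel isomorphism (Kechris (1995), Theorem 17.41). Map each $W_R$ onto $R$ in this way, using the normalized measures. These maps define $\Gamma$ on $W'=\bigcup W_R$. Since $\Gamma(y)$ and $\vartheta(y)$ lie in the same cube, (9) holds with $\lambda_k=\lambda\mu_k$. ∎
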